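\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\a{\alpha}
\def\l{\lambda}
\def\e{\varepsilon}
\def\D{\mathcal{D}}
\def\RIT{{}_tI_T^{1-\a}}
\def\LCD{{}^C_aD_t^\a}
\def\RDT{{}_tD_T^\a}

\title[Fractional optimal control with free terminal time]{A Short Proof of the
Necessary Conditions for\\ Smooth Fractional Optimal Control Problems\\
with Free Terminal Time and State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short and complete proof of the necessary optimality conditions
of Pooseh, Almeida and Torres for the system $M\dot x+N\,\LCD x=f(t,x,u)$,
with free terminal time and free terminal state. It covers all
$(M,N)\neq(0,0)$ and all $\a\in(0,1)$, and rests on one contraction estimate.
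The running cost and $f$ are of class $C^1$, and the terminal cost is
differentiable. The conditions are read one-sidedly at jumps of the control,
and as limits at the terminal time when the multiplier is singular there.
Two examples show that the theorem fails for merely differentiable data,
and that the limits cannot be replaced by values.
\end{abstract}

\maketitle

\section{Introduction}

A derivative of non-integer order depends on the whole past of a function.
For $\a\in(0,1)$ we shall need the left Caputo derivative and the right
Riemann--Liouville integral and derivative (see \cite{Kilbas}):
\begin{align}
\LCD x(t)&=\frac{1}{\Gamma(1-\a)}\int_a^t(t-s)^{-\a}\dot x(s)\,ds,\tag{left CFD}\\
\RIT\l(t)&=\frac{1}{\Gamma(1-\a)}\int_t^T(s-t)^{-\a}\l(s)\,ds,\tag{right RLFI}\\
\RDT\l(t)&=-\frac{d}{dt}\,\RIT\l(t).\tag{right RLFD}
\end{align}
As usual, the value of $\RIT\l$ at $t=T$ means its limit as $t\to T^-$.

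Pooseh, Almeida and Torres \cite[Theorem~2.1]{PAT} gave necessary optimality
conditions for systems that contain both $\dot x$ and $\LCD x$, the terminal
time $T$ being free. Their derivation is a formal first variation, which takes
two things for granted. One is that a multiplier making the augmented
functional stationary exists. The other is that the optimal trajectory can be
continued differentiably beyond $T$.

The simplest complete proof that we know in this area is Bourdin's
\cite{Bourdin}. It concerns a purely fractional system with fixed $T$, no
terminal cost, $C^2$ data and dynamics globally Lipschitz in the state. It uses
a fractional Cauchy--Lipschitz theorem, a fractional Gronwall lemma, stability
estimates of first and second order, and the linearized state equation.
Maximum principles for fixed $T$ are proved in \cite{BB} and \cite{LinYong}
by needle variations, together with Ekeland's principle or a Liapounoff type
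theorem.

Here one contraction estimate, Lemma~\ref{lem:fix}, replaces these tools.
It produces the multiplier, it bounds the effect of a change of control, and it
shows that the continued trajectory has no corner at $T$. We need no Gronwall
inequality, linearized equation or multiplier rule, and we never differentiate
the state with respect to the control.

Several ingredients are known. The exponential weight is Bielecki's
\cite{Bielecki}, and the kernel identity \eqref{eq:sonine} is a form of
Sonine's condition \cite{Sonine}. Defining the multiplier by a Volterra
equation is standard \cite{BB,Bourdin,Gomoyunov,LinYong}. Working with the
exact increment of the cost goes back to Rozonoer \cite{Rozonoer}, and is done
for Caputo systems in \cite{GM,YM}. What we add is the treatment of all pairs
$(M,N)$ by one estimate and, for the free time, a comparison of the trajectory
with its tangent line, which we have not seen elsewhere.

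Section~\ref{sec:nec} contains the problem and the proof of the necessary
conditions for $C^1$ running cost and dynamics (Theorem~\ref{thm:main}).
Section~\ref{sec:gen} relaxes two hypotheses. Section~\ref{sec:ex} shows why
the statement in \cite{PAT} needs more than differentiability of the data,
and why it needs limits at $t=T$.

\section{Necessary optimality conditions}
\label{sec:nec}

Fix $\a\in(0,1)$ and real numbers $a$, $x_a$, $M$, $N$ with $(M,N)\ne(0,0)$.
Let $L,f:[a,\infty)\times\mathbb R^2\to\mathbb R$ be of class $C^1$, and let
$\phi:[a,\infty)\times\mathbb R\to\mathbb R$ be differentiable.
The problem of \cite{PAT} is to minimize
\begin{equation}\label{eq:J}
J(x,u,T)=\int_a^TL(t,x(t),u(t))\,dt+\phi(T,x(T))
\end{equation}
under the constraints
\begin{equation}\label{eq:state}
M\dot x(t)+N\,\LCD x(t)=f(t,x(t),u(t))\quad(a\le t\le T),\qquad x(a)=x_a.
\end{equation}
A triplet $(x,u,T)$ is \emph{admissible} if $T>a$, $x$ is differentiable on
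$[a,T]$, $u$ is piecewise continuous, and \eqref{eq:state} holds. Controls are
normalized to be continuous at the two endpoints, and continuous from one side
at each jump. At a jump, derivatives involving the multiplier are taken from
that side. Terms with a zero coefficient $M$ or $N$ are omitted. The Hamiltonian is
\[
H(t,x,u,\l)=L(t,x,u)+\l f(t,x,u),
\]
and subscripts on $H$, $L$, $f$, $\phi$ denote partial derivatives.

\begin{remark}
An admissible state has an integrable derivative: if $N\neq0$ this is needed
for the Caputo integral to exist, and if $N=0$ then $\dot x$ is bounded.
An everywhere differentiable function with integrable derivative is absolutely
continuous \cite[Theorem~7.21]{Rudin}.
\end{remark}

From now on $(x,u,T)$ is a minimizer. After a translation we have $a=0$.
Put $b=T+1$ and fix $R>\max(\sup|x|,\sup|u|)$. We compose the last two
arguments of $f$ with the projection of $\mathbb R$ onto $[-R,R]$. This does
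not affect states and controls with values in $[-R,R]$, and it makes $f$
Lipschitz on $[0,b]\times\mathbb R^2$, with a constant $\ell$ in each variable.

\subsection{Integral form of the control system}

Write $(p*g)(t)=\int_0^tp(t-s)g(s)\,ds$. If one factor is bounded and the other
is integrable, then $p*g$ is continuous on $[0,b]$. If both are
$O(t^{-\theta})$ on $(0,b]$ with $\theta<1$, then $p*g$ is continuous on
$(0,b]$: cut both factors at $\delta$, and note that the convolution of the two
unbounded pieces vanishes for $t>2\delta$.

With $\omega(t)=t^{-\a}/\Gamma(1-\a)$, the left side of \eqref{eq:state} is
$\D x:=M\dot x+N\omega*\dot x$. Define
\[
k(t)=\frac{t^{\a-1}}{N\Gamma(\a)}\quad\text{if }M=0,\qquad
k(t)=\frac1M\sum_{j=0}^\infty\frac{(-N/M)^j\,t^{j(1-\a)}}{\Gamma(1+j(1-\a))}
\quad\text{if }M\neq0 .
\]
In both cases $k=O(t^{\a-1})$ on $(0,b]$. For $\nu>-1$, convolution with
$\omega$ sends $t^\nu/\Gamma(\nu+1)$ to $t^{\nu+1-\a}/\Gamma(\nu+2-\a)$, so
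\begin{equation}\label{eq:sonine}
Mk+N\omega*k=1.
\end{equation}
Hence, for $g$ integrable and $y$ absolutely continuous,
\begin{equation}\label{eq:inv}
M\,k*g+N\,\omega*k*g=1*g,\qquad k*\D y=y-y(0).
\end{equation}
The first identity shows that $k*g=0$ only if $g=0$ almost everywhere.

For $0\le\beta<1$ and $0<\tau\le b$, let $X_\beta$ be the space of Borel
functions $y$ on $(0,\tau]$ such that $t^\beta y(t)$ is bounded.

\begin{lemma}\label{lem:fix}
Let $r\in X_\beta$, and let $F(t,y)$ be Borel, $\ell$-Lipschitz in $y$, and
bounded for $y=0$. Then $\Phi y=r+k*F(\cdot,y)$ has a unique fixed point
$y\in X_\beta$. If $\beta=0$, then
\begin{equation}\label{eq:est}
\sup_{(0,\tau]}|y-z|\le C\sup_{(0,\tau]}|\Phi z-z|\qquad\text{for all }z\in X_0,
\end{equation}
where $C$ does not depend on $\tau$, $r$, $F$ or $z$.
\end{lemma}

\begin{proof}
Let $W(t)=t^{-\beta}e^{\gamma t}$ with $\gamma>0$. Since
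$e^{-\gamma s}\le(\gamma s)^{-\a/2}$,
\[
(|k|*W)(t)\le C_1\gamma^{-\a/2}e^{\gamma t}\int_0^ts^{\a/2-1}(t-s)^{-\beta}ds
=C_2\gamma^{-\a/2}t^{\a/2}W(t),
\]
with $C_1,C_2$ independent of $\gamma$. Fix $\gamma$ so large that
\begin{equation}\label{eq:W}
\ell\,|k|*W\le W/2\quad\text{on }(0,b].
\end{equation}
Then $\Phi$ is a contraction of ratio $1/2$ for the complete norm
$\|y\|=\sup|y|/W$ on $X_\beta$. Its fixed point satisfies
$\|y-z\|\le\frac12\|y-z\|+\|\Phi z-z\|$, which gives \eqref{eq:est} with
$C=2e^{\gamma b}$.
\end{proof}

For a piecewise continuous control $v$ on $[0,\tau]$, let $y_v$ be the bounded
fixed point of
\[
\Phi_vy=x_a+k*f(\cdot,y,v).
\]
It is continuous on $[0,\tau]$, and $y_u=x$ by \eqref{eq:inv}. In general $y_v$
need not be differentiable, so we check that it may still be used as a competitor.

\begin{lemma}\label{lem:comp}
If $v(0)=u(0)$, $\sup|v|<R$ and $\sup|y_v|<R$, then $J(y_v,v,\tau)\ge J(x,u,T)$.
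\end{lemma}

\begin{proof}
Let $f_0=f(0,x_a,u(0))$. The function $f_0k$ is continuous on $[0,b]$. This is
clear if $M\ne0$. If $M=0$, then $x=\Phi_ux$ gives
$x(t)-x_a=(f_0+o(1))t^\a/(N\Gamma(1+\a))$, and the existence of $\dot x(0)$
forces $f_0=0$.

Suppose first that $v$ is Lipschitz. Take $W$ as in \eqref{eq:W}, with
$\beta=0$. For $B>0$, the absolutely continuous $y$ with $y(0)=x_a$ and
$|\dot y|\le BW$ a.e.\ form a nonempty, uniformly closed set $S$. For $y\in S$
and $g=f(\cdot,y,v)=f_0+1*\dot g$ we have
\begin{equation}\label{eq:der}
\frac{d}{dt}\Phi_vy=f_0k+k*\dot g,\qquad|\dot g|\le\ell(1+|\dot v|)+\ell BW.
\end{equation}
By \eqref{eq:W}, this derivative is at most $(C_3+B/2)W$ in absolute value,
with $C_3$ independent of $B$. So $\Phi_v$ preserves $S$ for large $B$, and
$y_v\in S$. Now \eqref{eq:der} shows that $y_v$ is of class $C^1$. By
\eqref{eq:inv}, the continuous functions $\D y_v$ and $f(\cdot,y_v,v)$ have the
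same convolution with $k$, so they coincide. Thus $(y_v,v,\tau)$ is admissible,
and the inequality holds.

For general $v$, let $v_n$ be its piecewise linear interpolant at the points
$j\tau/n$. Then $v_n\to v$ boundedly and a.e. Since $k\in L^q$ for some $q>1$,
\eqref{eq:est} and H\"older's inequality give
$\sup|y_{v_n}-y_v|\le C\ell\sup(|k|*|v_n-v|)\to0$. Apply the first case to
$v_n$ and let $n\to\infty$.
\end{proof}

\subsection{Fractional necessary conditions}

Put $c=\phi_x(T,x(T))$. We write $[t]$ for the argument $(t,x(t),u(t))$ of $L$
and $f$, and for the argument $(t,x(t),u(t),\l(t))$ of $H$.

\medskip\noindent\emph{The multiplier.}
Define $\l$ by the linear equation
\begin{equation}\label{eq:lambda}
\l(t)=c\,k(T-t)+\int_t^Tk(s-t)H_x[s]\,ds,\qquad0\le t<T.
\end{equation}
For $\mu(t)=\l(T-t)$ this reads $\mu=ck+k*g$, where
$g(t)=L_x[T-t]+\mu(t)f_x[T-t]$. Lemma~\ref{lem:fix} with $\beta=1-\a$ gives a
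solution, and $\l$ is integrable and continuous on $[0,T)$. If $M\ne0$ or
$c=0$, we can take $\beta=0$, and $\l$ is continuous on $[0,T]$. Otherwise we
give $\l(T)$ any finite value. By \eqref{eq:sonine} and \eqref{eq:inv},
$M\mu+N\omega*\mu=c+1*g$, that is,
\begin{equation}\label{eq:adj}
M\l(t)+N\,\RIT\l(t)=c+\int_t^TH_x[s]\,ds.
\end{equation}
The left side therefore equals $c$ at $t=T$, and differentiation gives
\[
M\dot\l(t)-N\,\RDT\l(t)=-H_x[t]
\]
for $t<T$, and for $t=T$ as well if $Nc=0$. The left side of \eqref{eq:adj}
may indeed be differentiated term by term. If $M=0$, it has only one term.
If $M\neq0$, then $g$ is bounded and piecewise continuous, $\dot k$ is
integrable, and $\mu=ck+1*(g/M+\dot k*g)$, so $\dot\l$ exists at these points.

\medskip\noindent\emph{Variation of the control.}
Let $\eta$ be continuous on $[0,T]$ with $\eta(0)=0$. Put $v=u+\e\eta$ and
$y=y_v$. Estimate \eqref{eq:est} with $z=x$ gives $\sup|y-x|=O(\e)$. Let
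$\Delta f=f(t,y,v)-f[t]$, and define $\Delta L$ likewise. Then
$y-x=k*\Delta f$. Multiplying \eqref{eq:lambda} by $\Delta f$ and using
Fubini's theorem, we get
\[
\int_0^T\l\,\Delta f\,dt=c\,(y-x)(T)+\int_0^TH_x[t]\,(y-x)\,dt.
\]
Hence, by Lemma~\ref{lem:comp}, for small $\e$ of either sign,
\begin{align*}
0\le J(y,v,T)-J(x,u,T)
&=\int_0^T\bigl(\Delta L+\l\,\Delta f-H_x[t]\,(y-x)\bigr)dt+o(\e)\\
&=\e\int_0^TH_u[t]\,\eta\,dt+o(\e).
\end{align*}
The last step is Taylor's formula for $L$ and $f$, whose total remainder is
$(1+|\l(t)|)\,o(\e)$ uniformly in $t$. So $\int_0^TH_u[t]\eta\,dt=0$ for all
such $\eta$, and $H_u[t]=0$ a.e. By one-sided continuity this holds for every
$t<T$, and for $t=T$ when $\l$ is continuous there.

\medskip\noindent\emph{Variation of the terminal time.}
Extend $u$ to $[0,b]$ by the constant $u(T)$, and let $y=y_u$ on $[0,b]$.
By uniqueness, $y=x$ on $[0,T]$. We claim that $y$ is differentiable at $T$.

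Let $p(t)=x(T)+\dot x(T)(t-T)$, and let $z$ equal $x$ on $[0,T]$ and $p$ on
$[T,b]$. The function $e=z-p$ vanishes on $[T,b]$. The quotient $e(T-s)/s$ is
bounded on $(0,T]$ and tends to $0$ with $s$. For $t\ge T$, an ordinary
integration by parts therefore gives
\[
(\omega*\dot z)(t)=\dot x(T)\int_0^t\omega(s)\,ds-e(0)\,\omega(t)
+\int_0^T\dot\omega(t-T+s)\,e(T-s)\,ds.
\]
The first two terms are smooth near $T$. Substituting $s=h\sigma$, we find that
the increment of the third from $T$ to $T+h$ is
\[
h^{1-\a}\int_0^{T/h}\sigma\bigl(\dot\omega(1+\sigma)-\dot\omega(\sigma)\bigr)
\frac{e(T-h\sigma)}{h\sigma}\,d\sigma=o(h^{1-\a})\qquad(h\to0^+).
\]
Dominated convergence applies here because
$\sigma(\dot\omega(1+\sigma)-\dot\omega(\sigma))$ is $O(\sigma^{-\a})$ at $0$
and $O(\sigma^{-1-\a})$ at infinity.

The defect $d=\D z-f(\cdot,z,u)$ vanishes on $[0,T]$. Since $\dot z$ and $u$
are constant on $[T,b]$ and $f$ is Lipschitz, we conclude that
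$d(T+h)=o(h^{1-\a})$. By \eqref{eq:inv}, $z-\Phi_uz=k*d$. As $k=O(t^{\a-1})$,
estimate \eqref{eq:est} yields
\[
\sup_{[0,T+h]}|y-z|\le C\sup_{[T,T+h]}|d|\int_0^h|k(s)|\,ds=o(h).
\]
This proves the claim, with $\dot y(T)=\dot x(T)$.

By Lemma~\ref{lem:comp}, the function $\tau\mapsto J(y,u,\tau)$ has a local
minimum at $T$. Its derivative there vanishes:
\begin{equation}\label{eq:time}
L[T]+c\,\dot x(T)+\phi_t(T,x(T))=0.
\end{equation}
Finally, \eqref{eq:state} and \eqref{eq:adj} give, at $t=T$,
\[
H-N\l\,\LCD x+N\dot x\,\RIT\l=L+\dot x\,\bigl(M\l+N\,\RIT\l\bigr)=L+c\,\dot x,
\]
so \eqref{eq:time} is the first transversality condition below. This completes
the proof of the theorem of \cite{PAT}.

\begin{theorem}\label{thm:main}
Let $\a\in(0,1)$ and $(M,N)\ne(0,0)$. Let $L$ and $f$ be of class $C^1$, and
let $\phi$ be differentiable. For every minimizer $(x,u,T)$ of
\eqref{eq:J}--\eqref{eq:state} there is an integrable function $\l$,
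continuous on $[a,T)$, that satisfies:
\begin{itemize}
\item the \emph{Hamiltonian system}
\begin{equation}\label{eq:HS}
\begin{cases}
M\dot\l(t)-N\,\RDT\l(t)=-H_x[t],\\
M\dot x(t)+N\,\LCD x(t)=H_\l[t],
\end{cases}
\qquad t\in[a,T];
\end{equation}
\item the \emph{stationary condition}
\begin{equation}\label{eq:SC}
H_u[t]=0,\qquad t\in[a,T];
\end{equation}
\item the \emph{transversality conditions}
\begin{equation}\label{eq:TC}
\begin{gathered}
\Bigl[H[t]-N\l(t)\,\LCD x(t)+N\dot x(t)\,\RIT\l(t)+\phi_t(t,x(t))\Bigr]_{t=T}=0,\\
\Bigl[M\l(t)+N\,\RIT\l(t)-\phi_x(t,x(t))\Bigr]_{t=T}=0.
\end{gathered}
\end{equation}
\end{itemize}
At jumps of $u$ the derivatives of $\l$ are one-sided. If
$N\phi_x(T,x(T))\neq0$, then at the single point $t=T$ the first equation of
\eqref{eq:HS} means that the difference of its sides tends to $0$ as
$t\to T^-$. If in addition $M=0$, the same applies to \eqref{eq:SC}.
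\end{theorem}

\section{Two generalizations}
\label{sec:gen}

The same proof works under other hypotheses. Neither remark is needed for
Theorem~\ref{thm:main}.

\begin{remark}[States with corners]
Suppose that admissible states are absolutely continuous, and that
differentiability and the differential equation in \eqref{eq:state} may fail at
finitely many points of $[a,T)$. Then Theorem~\ref{thm:main} holds, with the
state equation valid off those points. The only change is that $f_0$ need not
vanish in Lemma~\ref{lem:comp} when $M=0$. Define $S$ with the weight $W$ for
$\beta=1-\a$, so that $f_0k=O(W)$. The set $S$ is again invariant. By
\eqref{eq:der}, $\dot y_v$ and $\D y_v$ are continuous on $(0,\tau]$, which now
suffices for admissibility.
\end{remark}

\begin{remark}[Discontinuous partial derivatives]
Suppose that $L$ and $f$ are only differentiable, with locally bounded partial
derivatives. Then \eqref{eq:adj} and \eqref{eq:TC} still hold, while
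\eqref{eq:SC} and the first equation of \eqref{eq:HS} hold almost everywhere.
Indeed, $f$ is still locally Lipschitz, and the Taylor remainder integrates to
$o(\e)$ by dominated convergence. Continuity of the partial derivatives was
otherwise used only to pass from almost every $t$ to every $t$.
\end{remark}

\section{Examples}
\label{sec:ex}

In \cite{PAT} the data are called differentiable, and the equations are
asserted on $[a,T]$ without comment on $t=T$. Taken literally, that statement
fails on both counts.

\begin{example}[Differentiability alone is not enough]
Let $(M,N)=(1,0)$, $a=-1$, $x_a=0$, $f=\phi=0$, and
\[
L(t,x,u)=t-1+t^2\sin(x/t^4),
\]
the last term being $0$ for $t=0$. This term is bounded by $t^2$, so $L$ is
differentiable everywhere. The only admissible state is $x=0$, and
$(x,u,T)=(0,0,1)$ is a minimizer. For $t\neq0$, \eqref{eq:HS} requires
$\dot\l(t)=-t^{-2}$. No such function is continuous, let alone differentiable,
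at the interior point $t=0$.
\end{example}

\begin{example}[The multiplier can be singular at $T$]
Let $N\neq0$, $a=x_a=0$, $f=0$, $L=t-1$ and $\phi=x$. By \eqref{eq:inv} the only
admissible state is $x=0$, so $(0,0,1)$ is a minimizer. Conditions
\eqref{eq:HS} and \eqref{eq:TC} give $M\mu+N\omega*\mu=1$ for
$\mu(t)=\l(1-t)$. Convolving with $k$, we get $1*\mu=1*k$, so $\l(t)=k(1-t)$.
At $t=1$ this function is unbounded if $M=0$, and has an infinite derivative
if $M\ne0$.
\end{example}

\end{document}
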